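# The ergodic theorem under random censorship

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Kaplan–Meier integral of every integrable function converges almost surely when the covariates and lifetimes are stationary and ergodic and the censoring times are i.i.d. This contains both Birkhoff's theorem and the Stute–Wang strong law. It needs no mixing, continuity or tail truncation. The strong law also holds for i.i.d. lifetimes under an arbitrary independent censoring sequence. It fails when both sequences are serially dependent, however fast they mix. Under a second moment condition, censoring adds only an independent Gaussian term to the complete-data limit law. An application to nonparametric $M$-regression is given.

## 1. Introduction

Let $T$ be a lifetime and $X\in\mathbb R^d$ a vector of covariates. Least squares and robust regression estimators are built from averages $n^{-1}\sum_i\varphi(X_i,T_i)$. When $T$ is right censored, these averages are replaced by Kaplan–Meier integrals $I_n(\varphi)$, so consistency rests on a law of large numbers for $I_n(\varphi)$.

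Two classical theorems give such a law for all integrable $\varphi$. Birkhoff's theorem covers stationary ergodic data without censoring. The theorem of Stute and Wang (1993), extended to covariates by Stute (1993), covers censored i.i.d. data. It followed the weak laws of Mauro (1985) and Wang (1987). Its proof uses a reverse supermartingale which depends on the i.i.d. structure of the sample.

For dependent lifetimes, the Kaplan–Meier curve has been studied under mixing conditions by Ying and Wei (1994) and Cai (1998), among others. Anevski (2017) also treats long memory. These results concern intervals that stop short of the end of the support. Independent observations with unequal censoring laws are considered by Gill (1980) and Zhou (1991). To our knowledge, a strong law for all integrable functions was not known in either setting.

Chaouch, Laïb and Ould Saïd (2016) proposed to study censored regression with ergodicity in place of mixing, the censoring times being i.i.d. They pass from the true censoring weights to the estimated ones by a uniform bound below a fixed point $\zeta$ inside the support. Such a bound does not control the observations beyond $\zeta$. There the weights can be unbounded, and ergodicity provides no rate with which to offset them.

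We prove the full strong law in their model, and determine what happens when the dependence is placed elsewhere. In every row below, the two sequences are independent of each other.

| Lifetimes | Censoring times | Strong law for all integrable $\varphi$ |
|---|---|---|
| i.i.d. | i.i.d. | true (Stute and Wang) |
| stationary ergodic | i.i.d. | true (Theorem 3.3) |
| i.i.d. | arbitrary | true (Theorem 3.4) |
| $\beta$-mixing | $\beta$-mixing | false at every mixing rate (Theorem 3.5) |

The main tool is a bound for the Kaplan–Meier weight of a subject that holds simultaneously over all blocks of consecutive subjects containing it. Its constant depends neither on the lifetimes nor on the censoring law. To obtain it, we attach each censoring event to a rank in the risk set rather than to a subject. This device resembles the look-down construction of Donnelly and Kurtz (1999).

Section 2 defines the estimators. Section 3 lists the assumptions and results, and Section 4 contains the proofs.

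## 2. Kaplan–Meier integrals and robust regression

Let $(X_i,T_i,C_i)$ take values in $\mathbb R^d\times\mathbb R\times\mathbb R$. One observes $X_i$, $Y_i=T_i\wedge C_i$ and $\delta_i=\mathbf 1\{T_i\le C_i\}$ for $1\le i\le n$. In the stationary case, $F$ and $G$ denote the laws of $T$ and $C$. We write $\overline F=1-F$, $\overline G=1-G$ and $g(t)=\mathbb P(C\ge t)$. Atoms are allowed.

Order the sample by increasing $Y$, placing uncensored subjects first in case of ties. The subject in position $k$ receives the weight

$$
\frac{\delta_{(k)}}{n-k+1}\prod_{j<k}\Big(1-\frac1{n-j+1}\Big)^{\delta_{(j)}}
=\frac{\delta_{(k)}}{n}\prod_{j<k}\Big(1+\frac1{n-j}\Big)^{1-\delta_{(j)}}. \tag{2.1}
$$

The resolution of the remaining ties does not affect any subject's weight. Let $W_{in}$ be the weight of subject $i$. The second form says that $nW_{in}=\delta_i/\overline G_n(Y_i-)$, where $\overline G_n$ is the Kaplan–Meier estimator of $\overline G$ (Satten and Datta, 2001). Put

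$$
I_n(\varphi)=\sum_{i=1}^nW_{in}\,\varphi(X_i,Y_i),\qquad
I(\varphi)=\mathbb E\big[\varphi(X,T)\mathbf 1\{g(T)>0\}\big].
$$

We write $\varphi_i=\varphi(X_i,T_i)$. The weights sum to at most one, and exactly to one if the last observation is uncensored. It follows from (2.1) that

$$
1-I_n(\mathbf 1\{T\le t\})\ \ge\ n^{-1}\#\{i\le n:Y_i>t\}. \tag{2.2}
$$

For regression, let $\rho$ be a differentiable loss whose derivative $\psi$ is strictly increasing. The $\psi$-regression function $\theta_\psi$ solves $\mathbb E[\psi(T-\theta_\psi(X))\mid X]=0$. Given a class $\Theta$ of functions, we estimate it by

$$
\widehat\theta_n\in\arg\min_{f\in\Theta}\ \sum_{i=1}^nW_{in}\,\rho\big(Y_i-f(X_i)\big). \tag{2.3}
$$

## 3. Main results

Throughout, $c$ denotes a universal constant and $c_p$ a constant depending only on $p$. Their values may change from line to line. Each result uses some of the following assumptions.

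- **(A0)** $(X_i,T_i,C_i)_i$ is stationary and ergodic, and $C_1$ is independent of $(X_1,T_1)$.
- **(A1)** $(X_i,T_i)_i$ is stationary and ergodic, and $(C_i)_i$ is an i.i.d. sequence independent of it.
- **(A2)** $(X_i,T_i)_i$ is i.i.d., and $(C_i)_i$ is any sequence independent of it.
- **(A3)** $\varphi(x,t)=0$ when $g(t)=0$, and $\mathbb E[\varphi^2(X,T)/g(T)]<\infty$, with $0/0=0$.
- **(A4)** $g(T)>0$ a.s., and $\mathbb E|\psi(T-\theta)|<\infty$ for every real $\theta$. The class $\Theta$ contains $\theta_\psi$ and is uniformly bounded, equicontinuous and closed under pointwise limits.

**Remark 3.1.** Assumption (A1) is the sampling model of Chaouch et al. (2016), without their conditional small-ball and Markov-type conditions. It implies (A0), because the product of an ergodic sequence and an i.i.d. sequence is ergodic. Assumption (A2) allows deterministic and nonstationary censoring, as in a trial with staggered entry.

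Stationary sequences are extended to $i\in\mathbb Z$, and $\mathcal T$ denotes the $\sigma$-field generated by all the $(X_i,T_i)$. The probability space is enlarged by independent uniform variables when needed.

### 3.1. Strong consistency

The weight $nW_{in}$ changes with $n$ and involves the whole sample. Our first result bounds it by a single stationary sequence.

**Proposition 3.2.** *Under (A1) there are random variables $V_i$ such that $(X_i,T_i,V_i)_i$ is stationary and ergodic and, almost surely,*

$$
\sup_{n\ge i}\,nW_{in}\le V_i,\qquad \mathbb E[V_i\mid\mathcal T]\le c\qquad(i\ge1).
$$

**Theorem 3.3.** *Assume (A1) and $\mathbb E|\varphi(X,T)|<\infty$. Then*

$$
I_n(\varphi)\longrightarrow I(\varphi)\quad\text{almost surely and in }L^1,
$$

*and for every $\lambda>0$,*

$$
\mathbb P\Big(\sup_n I_n(|\varphi|)>\lambda\Big)\le \frac c\lambda\,\mathbb E|\varphi(X,T)|. \tag{3.1}
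$$

The integrability requirement is minimal. If $\varphi\ge0$ and $I(\varphi)=\infty$, truncation gives $I_n(\varphi)\to\infty$ a.s.

Under (A2), the identifiable range is $D_C=\{t: C_i\ge t\text{ for infinitely many }i\}$.

**Theorem 3.4.** *Assume (A2) and $\mathbb E|\varphi(X,T)|<\infty$. Then (3.1) holds and, almost surely,*

$$
I_n\big(\varphi\,\mathbf 1\{T\in D_C\}\big)\longrightarrow\int_{\mathbb R^d\times D_C}\varphi\,d\mathbb P_{(X,T)} .
$$

*In particular, if $(C_i)$ is stationary and ergodic, then $I_n(\varphi)\to I(\varphi)$ a.s.*

### 3.2. Dependence in both sequences

For a stationary sequence, $\beta(r)$ is the total variation distance between the joint law of its parts indexed by $i\le0$ and by $i\ge r$ and the product of their laws. The sequence is $\beta$-mixing if $\beta(r)\to0$, and it is then ergodic.

**Theorem 3.5.** *In (i) and (ii), let the supports of $F$ and $G$ be unbounded above, and let $\varphi=\varphi(t)\ge0$ be $F$-integrable.*

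*(i) If $\varphi$ is $F$-essentially bounded on some half-line $(t_0,\infty)$, then $I_n(\varphi)\to I(\varphi)$ a.s. under (A0).*

*(ii) Otherwise there are two independent stationary $\beta$-mixing sequences $(T_i)$ and $(C_i)$, with marginals $F$ and $G$, such that $I_n(\varphi)\to\infty$ in probability along a subsequence.*

*(iii) For any positive numbers $b_1,b_2,\dots$, there are two independent stationary sequences $(T_i)$ and $(C_i)$ with the following properties. The pair satisfies $\beta(r)\le b_r$ for all $r\geq 1$, $T\ge0$ has finite mean, and the Kaplan–Meier mean $\sum_iW_{in}Y_i$ tends to infinity in probability along a subsequence.*

Thus, in Theorem 3.3, neither a moment condition alone nor a mixing rate alone can replace the serial independence of the censoring times. For example, by (ii) the Kaplan–Meier mean can be inconsistent when $F$ and $G$ are both exponential.

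### 3.3. Rate and asymptotic distribution

Let $\overline\varphi_n=n^{-1}\sum_{i\le n}\varphi_i$ be the complete-data mean. Put

$$
\sigma^2=\int_{\{\overline G>0\}}\overline F(t)\operatorname{Var}\big(\varphi(X,T)\mid T>t\big)\,d\Big(\frac1{\overline G(t)}\Big).
$$

**Theorem 3.6.** *Assume (A1) and (A3). Then $\sigma^2<\infty$ and*

$$
I_n(\varphi)-\overline\varphi_n=O_{a.s.}\big(\sqrt{\log n/n}\,\big).
$$

*Moreover, almost surely, the conditional law of $\sqrt n\,(I_n(\varphi)-\overline\varphi_n)$ given $\mathcal T$ converges weakly to $\mathcal N(0,\sigma^2)$.*

Limit theorems for complete data therefore transfer directly. Suppose that $d_n(\overline\varphi_n-I(\varphi))$ converges in law to $Z$.

- If $d_n=\sqrt n$, then $d_n(I_n(\varphi)-I(\varphi))$ converges in law to $Z$ plus an independent $\mathcal N(0,\sigma^2)$ variable.
- If $d_n=o(\sqrt n)$, as under long memory, it converges in law to $Z$.

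For i.i.d. data this recovers the normal limit of Stute (1995) and Akritas (2000), with the variance decomposed as in Robins and Rotnitzky (1992). We do not claim that the factor $\log n$ is optimal.

### 3.4. Robust regression

**Corollary 3.7.** *Assume (A4), and either (A1) or (A2) with $(C_i)$ stationary and ergodic. Then, almost surely, $\widehat\theta_n\to\theta_\psi$ uniformly on compact subsets of the support of $X$.*

For least squares, the moment condition is only $\mathbb E|T|<\infty$. As in the complete-data result of Yakowitz et al. (1999), a modulus of continuity is taken as known. Some restriction is unavoidable, since no regression estimator is consistent for all ergodic processes (Nobel, 1999).

## 4. Proofs

Besides Birkhoff's theorem and the maximal ergodic inequality, we use two standard facts.

**(B)** If a counting process has intensity at most $h$ on $[l,l+1]$, its compensated martingale $M$ satisfies
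$$
\mathbb P\Big(\sup_{l\le s\le l+1}|M(s)-M(l)|>x\Big)\le2\exp\Big\{-\frac{x^2}{2(h+x)}\Big\}.
$$
See Shorack and Wellner (1986, Appendix B).

**(R)** Let $M_n$ be square integrable counting-process martingale integrals starting at zero. Suppose that their total predictable variation tends in probability to $\sigma^2$, and that for each $\epsilon>0$ the part due to jumps larger than $\epsilon$ in absolute value tends in probability to zero. Then their terminal values converge in law to $\mathcal N(0,\sigma^2)$. This is Rebolledo's theorem (Andersen et al., 1993, Section II.5).

The first lemma is the classical argument away from the tail.

**Lemma 4.1.** *Assume (A0), and let $g(t)\,\mathbb P(T\ge t)>0$. Then $\sup_{s\le t}|\overline G_n(s-)-g(s)|\to0$ a.s. For integrable $\varphi$, $I_n(\varphi\mathbf 1\{T\le t\})\to\mathbb E[\varphi\mathbf 1\{T\le t\}]$ a.s.*

*Proof.* The estimator $\overline G_n$ is the product integral of $-dH_n/K_n$, where
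$$
H_n(s)=n^{-1}\#\{i\le n:Y_i\le s,\ \delta_i=0\},\qquad K_n(s)=n^{-1}\#\{i\le n:T_i>s,\ C_i\ge s\}.
$$
By Birkhoff's theorem and monotonicity, these converge uniformly to $\int_{(-\infty,s]}\overline F\,dG$ and $\overline F(s)g(s)$. The second limit is bounded away from zero for $s<t$. The first claim follows from the continuity of product integration in the supremum norm, on sets of uniformly bounded variation (Gill and Johansen, 1990). The second follows by applying Birkhoff's theorem to $\delta_i\varphi_i\mathbf 1\{T_i\le t\}/g(T_i)$ and to its absolute value. ∎

The next two lemmas concern an auxiliary model. Fix arbitrary *deadlines* $a_j\in[0,\infty]$, $j\in\mathbb Z\setminus\{0\}$. Let $(\tau_j,u_j)$ be i.i.d., with $\tau_j$ standard exponential and $u_j\in\{0,1\}$. Put $Z_j=\tau_j\wedge a_j$. Subject $j$ is *at risk* at time $s$ if $Z_j\ge s$, and has an *event* at time $\tau_j$ if $\tau_j\le a_j$. Let $\mathcal F_s$ be generated by the variables $\mathbf 1\{\tau_j\le r\}$ and $u_j\mathbf 1\{\tau_j\le r\}$ with $r\le s$. Set
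$$
\bar u(s)=\mathbb P(u_j=1\mid\tau_j=s),\qquad U(t)=\int_0^t\bar u(s)\,ds .
$$

A *window* is a set $J=\{-p,\dots,q\}\setminus\{0\}$ with $p,q\ge0$. Let $R_J(s)$ be the number of its members at risk at time $s$. Let $A_J(t)$ be the sum of $1/R_J(\tau_j)$ over the events of $J$ in $(0,t]$. Let $A_J^u(t)$ be the same sum restricted to $u_j=1$.

**Lemma 4.2.** *There are $\mathcal F_{l+1}$-measurable positive integers $B_l$, $l=0,1,\dots$, with $\mathbb EB_l^p\le c_p$ for all $p\ge1$, and finite random times $\sigma_J\geq 0$, such that almost surely, for every window $J$,*

$$
|A_J(t)-t|+|A_J^u(t)-U(t)|\le c\,R_J(t)^{-1/5}\le c\qquad(0<t\le\sigma_J), \tag{4.1}
$$

$$
R_J(\sigma_J+)<B_{\lfloor\sigma_J\rfloor}. \tag{4.2}
$$

*Proof.* **Ranks.** At time $s$, give the subjects at risk with positive index the ranks $1,2,\dots$, moving outwards from the origin. Give those with negative index the ranks $-1,-2,\dots$ in the same way. The ranks are predictable. The members of $J$ at risk are exactly the subjects whose ranks lie in a certain window $K_J(s)$. This window has $R_J(s)$ elements and shrinks as $s$ grows.

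For a fixed window $K$, count the events of subjects whose current rank lies in $K$. The intensity of this counting process is the number of occupied ranks in $K$, which is at most $|K|$. Counting only events with $u_j=1$ multiplies the intensity by $\bar u$. Thus each $K$ gives two compensated martingales.

Call an integer $k\ge1$ *bad for $l$* if $k\le32$, or if one of these martingales, for some $K$ with $|K|<(k+1)^5$, satisfies
$$
\sup_{l\le s\le l+1}|M(s)-M(l)|>k^3/2 .
$$
There are at most $(k+1)^{10}$ such windows. By (B), an integer $k>32$ is bad with probability at most $4(k+1)^{10}e^{-k/c}$. Put $B_l=(k+1)^5$, where $k$ is the largest integer that is bad for $l$. This variable has the stated measurability and moments.

Let $\sigma_J$ be the largest $t\ge0$ such that $R_J(s)\ge B_{\lceil s\rceil-1}$ for all $s\in(0,t]$. Both sides are left-continuous step functions, and $R_J$ eventually vanishes. Hence $\sigma_J$ exists and (4.2) holds.

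**The estimate.** Fix $J$ and $t\le\sigma_J$. Partition $(0,t]$ into the intervals
$$
\Delta_{k,l}=\{s\in(0,t]\cap(l,l+1]:\ k^5\le R_J(s)<(k+1)^5\}.
$$
Consider a nonempty one, $\Delta_{k,l}=(s_1,s_2]$. Then $k$ is not bad for $l$. Put $x=s_2-s_1$ and $x^u=U(s_2)-U(s_1)\le x$. Let $m$ be the number of events of $J$ in this interval, and $m^u$ the number of those with $u_j=1$.

Throughout the interval, $K_J(s_2)\subset K_J(s)\subset K_J(s_1+)$. Both bounding windows have sizes in $[k^5,(k+1)^5)$, and all ranks of the smaller one are occupied. Therefore
$$
k^5x^u-k^3\le m^u\le(k+1)^5x^u+k^3, \tag{4.3}
$$
and the same inequalities hold for $m$ and $x$.

Every event lowers $R_J$, so $m\le(k+1)^5-k^5\le31k^4$. The lower bound for $m$ now gives $x\le32/k<1$. For fixed $k$, the interval $\bigcup_l\Delta_{k,l}$ therefore contains no whole cell $(l,l+1]$, and so meets at most two cells.

The increment of $A_J^u$ on $\Delta_{k,l}$ lies between $m^u/(k+1)^5$ and $m^u/k^5$. By (4.3), it differs from $x^u$ by at most
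$$
31x/k+k^{-2}\le993\,k^{-2}.
$$
The same bound holds for $A_J$ and $x$. Summing over at most two cells for each $k\ge\lfloor R_J(t)^{1/5}\rfloor$ gives (4.1). ∎

Let $w_J(t)$ be the product of $1+1/R_J(\tau_j)$ over the events of $J$ in $(0,t)$. Put $w^*(t)=\sup_Jw_J(t)$, the supremum being over all windows.

**Lemma 4.3.** *For all deadlines, all $t\ge0$ and all $p\ge1$, $\ \mathbb E\,w^*(t)^p\le c_p\,e^{pt}$.*

*Proof.* By (4.1), the events up to time $t\wedge\sigma_J$ contribute a factor of at most $\exp A_J(t\wedge\sigma_J)\le c\,e^{t\wedge\sigma_J}$.

Suppose $\sigma_J<t$, and put $l=\lfloor\sigma_J\rfloor$. By (4.2), the later events occur at distinct values of $R_J$ in $\{1,\dots,B_l-1\}$. They contribute at most $\prod_{r<B_l}(1+1/r)=B_l$. Hence
$$
e^{-t}w^*(t)\le c+c\sum_{0\le l\le t}B_l\,e^{\,l-t}.
$$
Minkowski's inequality completes the proof. ∎

The following inequality will be used for arbitrary censoring.

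**Lemma 4.4.** *Let $\xi_i$ be independent random vectors, $\nu$ a $\sigma$-finite measure, and $H_i$ measurable sets such that the law of $\xi_i$ agrees with $\nu$ on $H_i$. Put $m_n(z)=\#\{j\le n:z\in H_j\}$. Then, for $f\ge0$ and $\lambda>0$,*
$$
\mathbb P\Big(\sup_n\sum_{i\le n:\ \xi_i\in H_i}\frac{f(\xi_i)}{m_n(\xi_i)}>\lambda\Big)\le\frac4\lambda\int f\,d\nu .
$$

*Proof.* For each $i$, take an independent Poisson(1) number $\kappa_i$ of independent copies of $\xi_i$, the first being $\xi_i$ itself, and keep those that fall in $H_i$. This gives independent Poisson processes $\Pi_i$ with intensities $\nu|_{H_i}$. Put
$$
\Gamma_n=\Pi_1+\dots+\Pi_n,\qquad P_n=\int \frac f{m_n}\,d\Gamma_n .
$$
Given $\Gamma_{n+1},\Gamma_{n+2},\dots$, a point $z$ of $\Gamma_{n+1}$ belongs to $\Gamma_n$ with probability $m_n(z)/m_{n+1}(z)$. So $(P_N,P_{N-1},\dots,P_1)$ is a nonnegative supermartingale with $\mathbb EP_N\le\int f\,d\nu$. Consequently,
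$$
\mathbb P\big(\sup_nP_n>\lambda/2\big)\le\frac2\lambda\int f\,d\nu .
$$

Since $\mathbb P(\kappa_i\ge1)\ge1/2$, there are independent Bernoulli$(1/2)$ variables $\varepsilon_i\le\kappa_i$, independent of $(\xi_i)$. On the event in the statement, take the first $n$ at which the sum exceeds $\lambda$. By the symmetry $\varepsilon\mapsto1-\varepsilon$, the terms with $\varepsilon_i=1$ add up to more than $\lambda/2$ with conditional probability at least $1/2$. Their sum is at most $P_n$, which proves the lemma. ∎

The counterexamples use the following construction. Write a probability law as a sum $\sum_{m\ge0}\mu_m$ of measures with masses $\pi_m$, where $\pi_0\ge1/2$. Give each *type* $m\ge1$ an integer *length* $\ell_m\ge1$, and put
$$
\lambda_m=\log\frac{\pi_0+\dots+\pi_m}{\pi_0+\dots+\pi_{m-1}},\qquad\text{so that}\qquad \pi_m\le1-e^{-\lambda_m}\le\lambda_m\le2\pi_m .
$$
At each site of $\mathbb Z$, place an independent Poisson$(\lambda_m/\ell_m)$ number of seeds of type $m$. Type $m$ is *active* at $i$ if it has a seed in $\{i-\ell_m+1,\dots,i\}$. The *label* of $i$ is the largest active type, or $0$ if there is none. It is at most $m$ with probability $\exp(-\sum_{j>m}\lambda_j)=\pi_0+\dots+\pi_m$. Given the labels, draw the values independently, using $\mu_m/\pi_m$ at the sites labelled $m$.

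The resulting sequence is stationary and has the prescribed marginal. Resampling the seeds at sites $\le0$ produces a copy of the part $i\ge r$ that is independent of the part $i\le0$. This copy differs from the original only if an old or a new seed at a site $\le 0$ reaches site $r$. Hence
$$
\beta(r)\le4\sum_{m:\ \ell_m>r}\pi_m\longrightarrow0 . \tag{4.4}
$$

Apply this construction independently to $F$ and to $G$, with points $s_1<u_1<v_1<s_2<\cdots$ and integers $n_k=N_kL_k$. Type $0$ is carried by $(-\infty,s_1]$. The other types are listed below. They are enumerated by increasing level $k$, and within a level in the order $3,2,1$.

| Type | Carried by | Mass | Length |
|---|---|---|---|
| $F_{k1}$ | $(u_k,v_k]$ | $p_k$ | $L_k$ |
| $F_{k2}$ | a set $E_k\subset(u_k,v_k]$ | $r_k$ | $1$ |
| $G_{k1}$ | $(v_k,s_{k+1}]$ | $q_k$ | $L_k$ |
| $G_{k2}$ | $(s_k,u_k]$ | $\gamma_k$ | $1$ |
| $F_{k3}$, $G_{k3}$ | $(s_k,s_{k+1}]$ | arbitrary, possibly $0$ | $n_k$ |

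**Lemma 4.5.** *Suppose that, as $k\to\infty$,*
$$
N_kp_k,\ \ N_kq_k,\ \ n_kp_k\gamma_k,\ \ n_kq_kr_k\to\infty,\qquad
N_kp_kq_k,\ \ n_k(\overline F+\overline G)(s_{k+1})\to0. \tag{4.5}
$$
*Then $\mathbb P\big(I_{n_k}(\mathbf 1_{E_k})\ge p_k\gamma_k/4\big)\to1$.*

*Proof.* Omit the index $k$ from masses and lengths, and consider the sites $1,\dots,n$. Each of the following has probability tending to one.

(a) No type of level above $k$ is active, and neither is $F_{k3}$ or $G_{k3}$. The failure probability is at most $2n(\overline F+\overline G)(s_{k+1})+4(\overline F+\overline G)(s_k)$.

(b) The types $F_{k1}$ and $G_{k1}$ are never active at the same site. Counting pairs of seeds bounds the failure probability by $(n+L)(2p/L)(2L)(2q/L)=8(N+1)pq$.

(c) The type $F_{k1}$ is active at $np/2$ sites or more, and $G_{k1}$ at $nq/2$ sites or more. The first count has mean at least $np$ and variance at most $2L$ times its mean. Chebyshev's inequality bounds its failure probability by $8/(Np)$. The second count is treated in the same way.

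(d) The types $F_{k1}$ and $G_{k2}$ are both active at $np\gamma/4$ sites or more, and $G_{k1}$ and $F_{k2}$ are both active at some site. This follows from (c) and (4.5), since a type of length one is active independently at different sites and independently of the other types.

Assume (a)–(d). At least $np\gamma/4$ subjects have $Y_i>s_k$, and no lifetime lies in $(s_k,u_k]$. If $Y_i>u_k$, then $C_i$ has label $G_{k1}$. By (b), $T_i$ then has label $F_{k2}$, so it lies in $E_k$ and is uncensored. By (d), such a subject exists.

The last observation is therefore uncensored, and all the weight beyond $s_k$ lies on $E_k$. By (2.2), this weight is at least $p\gamma/4$. ∎

**Proof of Proposition 3.2.** Write $C_j=G^{-1}(1-e^{-\tau_j})$, where the $\tau_j$ are i.i.d. standard exponential and independent of $\mathcal T$. Put $a_i=-\log g(T_i)$. Almost surely, for all $i$ and $j$,
$$
C_j\ge T_i\iff\tau_j>a_i .
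$$
Both transformations are monotone. By (2.1), the sample with lifetimes $a_i$ and censoring times $\tau_i$ has the same weights as the original sample. Given $\mathcal T$, it follows the auxiliary model, with censorings as the events.

Let $w_i^*$ be the function $w^*$ built from the subjects $j\ne i$, with the origin moved to $i$. For $1\le i\le n$, the set $J=\{1,\dots,n\}\setminus\{i\}$ is a window around $i$. The second form of (2.1) gives
$$
nW_{in}=\delta_i\,w_J(a_i)\le\delta_i\,w_i^*(a_i)=:V_i ,
$$
with $V_i=0$ when $a_i=\infty$.

Given $\mathcal T$, the variable $\delta_i$ has mean $e^{-a_i}$ and is independent of $w_i^*$. Lemma 4.3 yields $\mathbb E[V_i\mid\mathcal T]\le c$. Finally, $V_i$ is a fixed measurable function of the $i$-th shift of the ergodic sequence $(X_j,T_j,\tau_j)_j$. ∎

**Proof of Theorem 3.3.** We argue by domination, as in Maker (1940). By Proposition 3.2,
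$$
I_n(|\varphi|)\le\frac1n\sum_{i\le n}V_i|\varphi_i|,\qquad \mathbb E\,V_1|\varphi_1|\le c\,\mathbb E|\varphi_1| .
$$
The maximal ergodic inequality gives (3.1). Birkhoff's theorem gives
$$
\limsup_nI_n(|\varphi|)\le c\,\mathbb E|\varphi_1|\quad\text{a.s.} \tag{4.6}
$$

Let $D=\{t:g(t)\mathbb P(T\ge t)>0\}$. Almost surely every uncensored lifetime lies in $D$, and $I(\varphi)=\mathbb E[\varphi\mathbf 1\{T\in D\}]$. Choose nondecreasing $t_k\in D$ with $\bigcup_k(-\infty,t_k]=D$. Apply Lemma 4.1 to $\varphi\mathbf 1\{T\le t_k\}$ and (4.6) to $\varphi\mathbf 1\{T\in D,\,T>t_k\}$. This gives
$$
\limsup_n|I_n(\varphi)-I(\varphi)|\le(c+1)\,\mathbb E\big[|\varphi|\mathbf 1\{T\in D,\ T>t_k\}\big]\quad\text{a.s.}
$$
The right side tends to zero as $k\to\infty$. Convergence in $L^1$ follows because the dominating ergodic averages are uniformly integrable. ∎

**Proof of Theorem 3.4.** Condition on $(C_i)$. Write $T_j=F^{-1}(1-e^{-\tau_j})$, where the vectors $\xi_j=(X_j,T_j,\tau_j)$ are i.i.d. and $\tau_j$ is standard exponential. Put $a_i=-\log\overline F(C_i)$ for $i\ge1$, and $a_i=0$ for $i<0$. Then $T_j\le C_i$ if and only if $\tau_j\le a_i$. We are again in the auxiliary model, now with deaths as the events.

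Write $R_n,A_n,A_n^u,\sigma_n$ for the quantities attached to the window $\{1,\dots,n\}$. Let $S_n(t)$ be the product of $1-1/R_n(\tau_j)$ over its events in $(0,t]$. By (2.1) and (4.1),
$$
W_{in}=\delta_i\frac{S_n(\tau_i-)}{R_n(\tau_i)},\qquad S_n(t)\le e^{-A_n(t)}\le c\,e^{-t}\quad(t\le\sigma_n). \tag{4.7}
$$

We prove (3.1) for any function $\varphi\ge0$ of $\xi$, using Lemma 4.2 with $u_j\equiv1$. Put $l_n=\lfloor\sigma_n\rfloor$. Split $I_n(\varphi)=I_n'+I_n''$ according to whether $\tau_i\le l_n+1$ or $\tau_i>l_n+1$.

*The term $I_n''$.* Let $\mathcal K_l$ consist of the first $B_l$ indices $j\ge1$ with $Z_j>l+1$, or of all such indices if there are fewer. By (4.2), every subject contributing to $I_n''$ belongs to $\mathcal K_{l_n}$. Their total weight is at most $S_n(l_n)\le ce^{-l_n}$. Thus
$$
\sup_nI_n''\le c\,\sup_l\,e^{-l}\max_{j\in\mathcal K_l}\varphi_j .
$$
The set $\mathcal K_l$ is $\mathcal F_{l+1}$-measurable. On $\{j\in\mathcal K_l\}$,
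$$
\mathbb P(\varphi_j>y\mid\mathcal F_{l+1})=\mathbb P(\varphi_1>y\mid\tau_1>l+1)\le e^{l+1}\,\mathbb P(\varphi_1>y).
$$
It follows that
$$
\mathbb P\big(\sup_nI_n''>\lambda\big)\le\sum_{l\ge0}\mathbb EB_l\;e^{l+1}\,\mathbb P(\varphi_1>\lambda e^l/c)\le\frac c\lambda\,\mathbb E\varphi_1 .
$$

*The term $I_n'$.* Let $l(t)=\lceil t\rceil-1$, and let $\mathcal L$ be generated by all the $l(\tau_j)$. For $t>0$, define the $\mathcal L$-measurable quantities
$$
m_n(t)=\#\{1\le j\le n:a_j\ge t,\ l(\tau_j)=l(t)\},\qquad
m_n'(t)=\#\{1\le j\le n:a_j\ge t,\ l(\tau_j)>l(t)\},
$$
and put $Q(t)=\sup_n m_n(t)/(1+m_n'(t))$.

Fix $t$. Among the subjects with $a_j\ge t$ and $l(\tau_j)\ge l(t)$, the events $l(\tau_j)>l(t)$ are independent with probability $1/e$. So, for $y\ge6$,
$$
\mathbb P(Q(t)>y)\le\sum_{h>y}\mathbb P\big(\mathrm{Bin}(h,1/e)<h/6\big)\le c\,e^{-y/c}.
$$
In particular, $\mathbb EQ(t)\le c$.

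A subject contributing to $I_n'$ has $l(\tau_i)\le\sigma_n$ and $R_n(\tau_i)\ge1+m_n'(\tau_i)$. By (4.7),
$$
I_n'\le c\sum_{i\le n:\ \tau_i\le a_i}\frac{f(\xi_i)}{m_n(\tau_i)},\qquad f(\xi)=e^{-l(\tau)}\,Q(\tau)\,\varphi(\xi).
$$
Given $\mathcal L$, the function $f$ is fixed and the $\xi_i$ are independent. Lemma 4.4 applies with
$$
\nu=\sum_{l\ge0}\mathbb P\big(\xi_1\in\cdot\mid l(\tau_1)=l\big),\qquad H_i=\{\xi:\ l(\tau)=l(\tau_i),\ \tau\le a_i\}.
$$
Since $\mathbb P(l(\tau_1)=l)=e^{-l}(1-1/e)$, Fubini's theorem gives $\mathbb E\int f\,d\nu\le c\,\mathbb E\varphi_1$. This proves (3.1).

*Convergence.* Call a finite $s>0$ admissible if $a_i\ge s$ for infinitely many $i$. In that case $R_n(s)\to\infty$ a.s., and (4.2) shows that $\sigma_n\ge s$ for large $n$.

Use Lemma 4.2 with $u_j=\mathbf 1_H(\xi_j)$, where $H$ is a Borel set. Uniformly for $t\in[0,s]$, we obtain $A_n(t)\to t$ and $A_n^u(t)\to U(t)$. Also, for large $n$,
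$$
|\log S_n(t)+A_n(t)|\le\sum_{r\ge R_n(s)}r^{-2}\longrightarrow0 .
$$
Hence, almost surely,
$$
\sum_{i\le n}W_{in}u_i\mathbf 1\{\tau_i\le s\}=\int_0^sS_n(t-)\,dA_n^u(t)\longrightarrow\int_0^se^{-t}\,dU(t)=\mathbb P(\xi_1\in H,\ \tau_1\le s).
$$

If $T\in D_C$, then $\tau$ is admissible. So $\varphi\mathbf 1\{T\in D_C\}$ is an $L^1$ limit of linear combinations of the indicators just treated, and (3.1) extends the convergence to it. Finally, if $(C_i)$ is stationary and ergodic, then almost surely $D_C=\{g>0\}$ and this set contains every $C_i$. ∎

**Proof of Theorem 3.5.** (i) Suppose $\varphi\le b$ $F$-a.e. on $(t_0,\infty)$. For $t>t_0$, Lemma 4.1 gives
$$
I_n(\varphi\mathbf 1\{T>t\})\le b\,\big(1-I_n(\mathbf 1\{T\le t\})\big)\longrightarrow b\,\overline F(t).
$$
Apply Lemma 4.1 to the rest of $\varphi$ and let $t\to\infty$.

(ii) Choose $s_1$ with $F(s_1),G(s_1)\ge1/2$. Given $s_k$, make the following choices in order.

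1. Take $u_k$ with $\gamma_k:=G(s_k,u_k]>0$, and put $p_k=\overline F(u_k)/4$.
2. Take $v_k$ so large that $F(u_k,v_k]\ge2p_k$ and that the set $E_k=\{t\in(u_k,v_k]:\varphi(t)\ge4k/(p_k\gamma_k)\}$ has positive $F$-measure. Put $r_k=F(E_k)/2$.
3. Take $v_k'$ with $q_k:=G(v_k,v_k']>0$.
4. Put $N_k=\lceil(p_k\wedge q_k)^{-1}(p_k\vee q_k)^{-1/2}\rceil$. Take $L_k$ so large that $n_kp_k\gamma_k\ge k$ and $n_kq_kr_k\ge k$.
5. Take $s_{k+1}\ge v_k'+1$ with $n_k(\overline F+\overline G)(s_{k+1})\le1/k$.

Let $F_{k1}=p_kF(\cdot\mid(u_k,v_k])$ and $F_{k2}=\frac12F|_{E_k}$. Each is at most $F/2$. Let $G_{k1}$ and $G_{k2}$ be the restrictions of $G$ to $(v_k,v_k']$ and $(s_k,u_k]$. Let $F_{k3}$ and $G_{k3}$ be what remains of $F$ and $G$ on $(s_k,s_{k+1}]$.

Since $p_k,q_k\to0$, condition (4.5) holds. Lemma 4.5 gives $\mathbb P(I_{n_k}(\varphi)\ge k)\to1$, and (4.4) gives $\beta$-mixing.

(iii) We may assume $1\ge b_1\ge b_2\ge\cdots$. Start with $s_1=0$ and $n_0=1$. Define successively
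$$
\gamma_k=\frac{2^{-k-2}}{n_0+\dots+n_{k-1}},\qquad L_k=\Big\lceil\frac{k^5}{\gamma_k}\Big\rceil,\qquad u_k=s_k+1,\qquad p_k=q_k=\frac{\gamma_k\,b_{L_k}}{4(u_k+1)},
$$
$$
v_k=\frac{4k}{p_k\gamma_k},\qquad r_k=\frac1{k^2v_k},\qquad N_k=\Big\lceil\frac1{kp_k^2}\Big\rceil,\qquad s_{k+1}=v_k+1 .
$$
Let $G_{k2},F_{k1},F_{k2},G_{k1}$ be point masses at $u_k,\ u_k+1,\ v_k,\ s_{k+1}$ respectively, and let $E_k=\{v_k\}$. Take $F_{k3}=G_{k3}=0$. The remaining mass of each law is at least $1/2$; place it at $0$.

We have $N_kp_k\ge2^k/k$, $N_kp_kq_k\le1/k+p_k^2$, $n_kp_k\gamma_k\ge N_kp_k$, $n_kq_kr_k\ge k/4$ and $n_k(\overline F+\overline G)(s_{k+1})\le2^{-k}$. So (4.5) holds. Moreover,
$$
\mathbb ET\le\sum_k(\gamma_k+k^{-2})<\infty .
$$
By (4.4) and independence, the pair of sequences satisfies $\beta(r)\le8\sum_{k:L_k>r}p_k\le b_r$. By Lemma 4.5, the Kaplan–Meier mean at $n_k$ is at least $v_kp_k\gamma_k/4=k$ with probability tending to one. ∎

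**Proof of Theorem 3.6.** Use the transformed sample from the proof of Proposition 3.2, and include $\mathcal T$ in the filtration. Fix $n$. Let $R(s)$ be the number of subjects at risk among $1,\dots,n$, and $\widetilde\varphi(s)$ the mean of their values $\varphi_j$. Let $w(s)$ be the product of $R/(R-1)$ over the events before $s$ at which $R\ge2$.

*A martingale.* Follow the redistribution algorithm of Efron (1967). Every subject starts with mass one, and a censored subject shares its mass equally among the others at risk. Each subject at risk at time $s$ then has mass $w(s)$. The mass-weighted sum of the $\varphi_j$ starts at $n\overline\varphi_n$ and ends at $nI_n(\varphi)$. If $j$ is censored at $s$ and $R(s)\ge2$, this sum changes by
$$
h_j(s)=w(s)\,\frac{R(s)}{R(s)-1}\,\big(\widetilde\varphi(s)-\varphi_j\big).
$$
Set $h_j(s)=0$ if $j$ is not at risk or $R(s)\le1$. The $h_j$ are predictable and $\sum_jh_j=0$. The accumulated changes therefore form a martingale $M_n$, bounded given $\mathcal T$, with $d\langle M_n\rangle=\sum_jh_j^2\,ds$. At most one further change occurs, when the last subject at risk is censored. Hence
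$$
\big|n(I_n(\varphi)-\overline\varphi_n)-M_n(\infty)\big|\le\max_{j\le n}|\varphi_j|\,w(Z_j). \tag{4.8}
$$

*A stationary bound.* If $j$ is at risk at $s$, then $w(s)\le w_j^*(s)$. Put
$$
\Lambda_j(s)=\varphi_j^2\,w_j^*(s)^2\,\mathbf 1\{Z_j\ge s\},\qquad \Xi_j=\Lambda_j(Z_j)+\int_0^\infty\Lambda_j(s)\,ds .
$$
The sequence $(\Xi_j)$ is stationary and ergodic. Given $\mathcal T$, the function $w_j^*$ is independent of $\tau_j$. Lemma 4.3 with $p=2$ therefore gives $\mathbb E[\Xi_j\mid\mathcal T]\le c\,\varphi_j^2e^{a_j}$, which is integrable by (A3). So the right side of (4.8) is at most $\max_{j\le n}\Xi_j^{1/2}=o(\sqrt n)$ a.s. We also have
$$
\sum_{j\le n}h_j(s)^2\le4\sum_{j\le n}\Lambda_j(s). \tag{4.9}
$$

*The rate.* At an event of subject $j$ with $R\ge2$,
$$
h_j^2\le2w^2\varphi_j^2+\frac{2w^2}{R-1}\sum_{i\ne j\text{ at risk}}\varphi_i^2 ,
$$
and $w^2$ jumps by at least $2w^2/(R-1)$. Summing over events gives $[M_n]_\infty\le3\sum_{j\le n}\Lambda_j(Z_j)$. With $K=4\mathbb E\Xi_1+1$, Birkhoff's theorem shows that almost surely $[M_n]_\infty+\langle M_n\rangle_\infty\le Kn$ for all large $n$.

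As in Bercu and Touati (2008), use the inequality $e^{x-x^2/2}\le1+x+x^2/2$. Together with $\sum_jh_j=0$, it shows that
$$
\exp\big\{\lambda M_n-\lambda^2([M_n]+\langle M_n\rangle)/2\big\}
$$
is a supermartingale for each real $\lambda$. Optimizing in $\lambda$ gives
$$
\mathbb P\Big(|M_n(\infty)|>2\sqrt{Kn\log n},\ \ [M_n]_\infty+\langle M_n\rangle_\infty\le Kn\Big)\le2n^{-2}.
$$
The Borel–Cantelli lemma and (4.8) give the rate.

*The limit law.* Fix $s$ with $\mathbb P(a_1\ge s)>0$; for other $s$, almost surely nobody is at risk. Lemma 4.1, applied to the transformed sample, gives $w(s)\to e^s$. By Birkhoff's theorem, almost surely,
$$
\frac1n\sum_{j\le n}h_j(s)^2\longrightarrow e^s\,\mathbb P(a_1\ge s)\operatorname{Var}(\varphi_1\mid a_1\ge s),\qquad \max_{j\le n}|h_j(s)|=o(\sqrt n). \tag{4.10}
$$
By Fubini's theorem, almost surely this holds for almost every $s$.

After division by $n$, the bound in (4.9) converges for almost every $s$ to $4\mathbb E\Lambda_1(s)$. Its integral converges to $4\int\mathbb E\Lambda_1(s)\,ds<\infty$. The generalized dominated convergence theorem therefore allows us to integrate the first limit in (4.10). It also gives
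$$
\frac1n\int_0^\infty\sum_{j\le n}h_j^2\,\mathbf 1\{|h_j|>\epsilon\sqrt n\}\,ds\longrightarrow0\quad\text{a.s.}
$$

Substitute $t=G^{-1}(1-e^{-s})$. For almost every $s$, the events $\{a_1\ge s\}$ and $\{T_1>t\}$ agree a.s., and $e^s\,ds$ becomes $d(1/\overline G(t))$. Values with $\overline G(t)=0$ contribute nothing, by (A3). Thus $\langle M_n\rangle_\infty/n\to\sigma^2<\infty$ a.s.

These almost sure limits also hold conditionally on $\mathcal T$, for almost every realization. Fact (R) and (4.8) complete the proof. ∎

**Proof of Corollary 3.7.** By the Arzelà–Ascoli theorem, $\Theta$ is a compact metric space for locally uniform convergence. Let $b$ bound its elements, and put $\varphi_f(x,t)=\rho(t-f(x))-\rho(t)$. This function is continuous in $f$ and has the integrable envelope $b\,(|\psi(t-b)|+|\psi(t+b)|)$.

For each $\epsilon>0$, dominated convergence and compactness give a finite cover of $\Theta$ by sets $O$ with
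$$
\mathbb E\Big[\sup_{f\in O}\varphi_f-\inf_{f\in O}\varphi_f\Big]<\epsilon .
$$
Apply Theorem 3.3 or 3.4 to these suprema and infima. Since the weights are nonnegative, $\sup_{f\in\Theta}|I_n(\varphi_f)-\mathbb E\varphi_f|\to0$ a.s. Every limit point $f$ of $\widehat\theta_n$ therefore minimizes $\mathbb E\varphi_f$ over $\Theta$.

By strict convexity,
$$
\varphi_f(X,T)-\varphi_{\theta_\psi}(X,T)\ \ge\ \psi\big(T-\theta_\psi(X)\big)\big(\theta_\psi(X)-f(X)\big),
$$
with strict inequality when $f(X)\ne\theta_\psi(X)$. The right side has mean zero. Hence $f(X)=\theta_\psi(X)$ a.s., and by continuity $f=\theta_\psi$ on the support of $X$. Compactness of $\Theta$ gives the stated convergence. ∎
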